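\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\gtil}{\tilde\nabla}
\newcommand{\atom}{\mathsf{atom}}
\newcommand{\comp}{\mathsf{comp}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Asynchronous Stochastic Frank-Wolfe over Nuclear-norm Balls\\ with a Delay-Free Leading Term}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhuo, Lei, Dimakis and Caramanis showed that a smooth convex function can be minimized over a nuclear-norm ball by asynchronous workers that send one rank-one matrix per iteration. With staleness $\tau$, their error after $k$ iterations is $O(\tau/k)$, and accuracy $\epsilon$ costs $O(\tau/\epsilon^3)$ stochastic gradients. We give a projection-free method, SFW-ref, with the same message format and batch growth, whose error on $D_1\times D_2$ matrices is $O(1/k+\ell\tau^2/k^2)$, where $\ell=\log(4(D_1+D_2))$. With any constant batch size $m$, the error has one further term, $O(\sqrt{\ell/(mk)})$. Up to logarithms, as many as $\epsilon^{-1/2}$ workers can therefore share the $\epsilon^{-2}$ stochastic gradients and $\epsilon^{-1}$ linear optimizations of the best sequential Frank-Wolfe methods. The gradient noise only needs to have bounded variance.
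\end{abstract}

\section{Introduction}

This paper concerns the finite-sum problem
\begin{equation}\label{eq:problem}
\min_{X\in\Omega}F(X)=\frac1N\sum_{i=1}^N f_i(X),\qquad
\Omega=\{X\in\R^{D_1\times D_2}:\|X\|_*\le\theta\},
\end{equation}
where $F$ is convex and $L$-smooth and the stochastic gradients have variance at most $G^2$. The Frobenius diameter of $\Omega$ is $D=2\theta$. For large matrices, one wants to avoid projecting onto $\Omega$, transmitting dense gradients, and waiting for slow machines.

The SFW-asyn method of Zhuo et al.\ \cite{zhuo} avoids all three. Each worker sends the leading singular pair of a mini-batch gradient, and the master applies it if it is at most $\tau$ iterations old. Their Theorem 1 states that, with batch size $G^2(i+1)^2/(\tau LD)^2$ at iteration $i$, the error $h_k$ after $k$ iterations satisfies
\begin{equation}\label{eq:old}
\E[h_k]\le\frac{4(3\tau+1)LD^2}{k+2}.
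\end{equation}
With $W$ equally fast workers the staleness is about $W$. Thus \eqref{eq:old} asks each worker for as many linear optimizations as a single machine would need. It also asks each worker for order $\epsilon^{-3}$ stochastic gradients, whereas one machine running conditional gradient sliding needs only $O(\epsilon^{-2})$ \cite{lanzhou}. This leaves two questions.

\smallskip
\emph{(1) Can the staleness be removed from the leading term of \eqref{eq:old}, with rank-one messages?}

\emph{(2) Can workers that send only rank-one messages pool their samples, so that about $\epsilon^{-2}$ stochastic gradients suffice in total?}
\smallskip

We show that the answer to both is yes.

\subsection*{Our contributions.}

We introduce SFW-ref, an asynchronous method built around a shared \emph{reference} mini-batch. With the batch growth used in \eqref{eq:old}, its error is $O(LD^2/k+\ell\tau^2LD^2/k^2)$ (Theorem \ref{thm:main}). This gains a factor of order $\tau$ once $k\ge\ell\tau^2$. With any constant batch size $m$, its error is
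\[
O\Big(\frac{LD^2}{k}+\frac{\ell\tau^2LD^2}{k^2}+GD\sqrt{\frac{\ell}{mk}}\Big)
\]
(Theorem \ref{thm:const}), while the constant-batch bound of \cite{zhuo} does not tend to zero. The first term is unavoidable for an output of rank $k$. Up to $\ell$, the other two equal the best known rate under delay $\tau$ with dense messages and projections. We also show that SFW-asyn itself can have error $\Omega(\tau LD^2/k)$, so the algorithm has to change.

The main new ingredient is a gradient estimator. All workers evaluate the same small batch, and each sends a rank-one summary of how a private batch differs from it. For the purposes of problem \eqref{eq:problem}, $\tau$ such summaries reduce the variance by a factor of order $\tau$, however large the gradient is (Lemma \ref{lem:est}).

\subsection*{Related work.}

\textbf{Parallel projection-free algorithms.}
Conditional gradient sliding \cite{lanzhou} uses $O(\epsilon^{-2})$ stochastic gradients and $O(\epsilon^{-1})$ linear optimizations, but the latter are sequential. Dubois-Taine et al.\ \cite{dubois} need $\tilde O(\epsilon^{-1/2}+(W\epsilon)^{-1})$ rounds of $W$ parallel linear optimizations, with constants that are polynomial in the dimension on $\Omega$. Closest to our outer loop is the method of Wang \cite[Section 2.6.3]{wang}, who averages the random rank-one matrices of Carmon et al.\ \cite{carmon} inside an accelerated method. We adopt that idea. Both parallel methods are synchronous and make one exact gradient available to every processor.

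\textbf{Asynchronous optimization.}
Tyurin and Richt\'arik \cite{tyurin} and Attia et al.\ \cite{attia} fill a mini-batch from whichever workers answer first and ignore outdated answers. For smooth convex problems this gives the rate $O(\tau^2/k^2+G/\sqrt{mk})$. Our scheduling rule and its counting argument come from these works. Their workers send dense gradients. The asynchronous linear-minimization method of Sadiev et al.\ \cite{sadiev} addresses a different goal, nonconvex stationarity.

\textbf{Compressed communication.}
Acharya et al.\ \cite{acharya} pass low-rank mirror descent iterates from one machine to the next, so the machines work in turn. Compressing gradient differences goes back to DIANA \cite{diana}, and Davies et al.\ \cite{davies} obtain quantization error governed by the variance instead of the norm, with message length linear in the number of entries. Our compressor combines Frequent Directions \cite{liberty}, sampling of singular triplets as in ATOMO \cite{atomo}, and clipped $\ell_2$ sampling \cite{chw}. We know of no earlier method that attains the bounds above with rank-one messages.

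\section{Preliminary}

\subsection{Frank-Wolfe method with random atoms}

A Frank-Wolfe step on $\Omega$ replaces $X$ by $(1-\eta)X+\eta\theta uv^T$, where $(u,v)$ is a leading singular pair of the negative gradient. Computing such a pair is called a linear optimization, or 1-SVD. We use the randomized, smoothed version of this pair from \cite{carmon}. Let $n=D_1+D_2$ and
\[
\Hc(Y)=\begin{pmatrix}0&Y\\Y^T&0\end{pmatrix}\in\R^{n\times n}.
\]

\begin{definition}
Draw $s$ uniformly from the unit sphere of $\R^n$. Normalize $e^{\Hc(Y)/2}s$ to unit length and split it as $(u;v)\in\R^{D_1}\times\R^{D_2}$. Set $\atom(Y)=2uv^T$. A \emph{$\delta$-accurate atom of $Y$} is a random matrix of rank at most one and nuclear norm at most one whose mean is within $\delta$ of $\E\,\atom(Y)$ in nuclear norm.
\end{definition}

Since $2\|u\|\|v\|\le1$, the matrix $\atom(Y)$ is itself $0$-accurate. In practice atoms are computed by the Lanczos method \cite{carmon}. To compare costs in the oracle model of \cite{zhuo}, we show in Lemma \ref{lem:svd} that $O(\log(n/\delta))$ exact 1-SVDs produce a $\delta$-accurate atom.

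\subsection{Computational Model}

We work in the model of \cite{zhuo}. A master is connected to $W$ workers, each of which can evaluate any $\nabla f_i$. The master keeps an iteration counter $k$ and has an integer delay tolerance $\tau\ge1$. A worker starts a \emph{job} on receiving the master's state, including the counter value $k_w$, and ends it by sending one message. If $k-k_w>\tau$ on arrival, the message is dropped. Otherwise it counts as one iteration, \emph{whether or not the algorithm uses it}.

\begin{assumption}\label{as:order}
The order in which the workers' messages reach the master is independent of the random draws made by the algorithm.
\end{assumption}

This is our version of the independence between staleness and sampling assumed in \cite{zhuo}. The order is otherwise arbitrary. In particular, delays of different workers may be dependent.

\subsection{Notation}

We write $\|\cdot\|_*$, $\|\cdot\|_F$ and $\|\cdot\|_2$ for the nuclear, Frobenius and spectral norms, $\ip XY=\operatorname{tr}(X^TY)$, and $\ell=\log(4n)$. Throughout, $F$ is convex, $L>0$, and for $X,X'\in\Omega$ and a uniform index $i$,
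\[
\|\nabla F(X)-\nabla F(X')\|_F\le L\|X-X'\|_F,\qquad
\E\|\nabla f_i(X)-\nabla F(X)\|_F^2\le G^2 .
\]
Let $X^*$ be a minimizer and $F^*=F(X^*)$. Let $\Gamma\ge L\theta$ be any upper bound on $\|\nabla F\|_2$ over the compact set $\Omega$. It is used only to set the accuracy of the atoms.

\section{Methodology}

We first describe the gradient estimator, then the recursion, and then its asynchronous execution.

\textbf{Reference batches.}
A \emph{batch of size $m$} is drawn as follows. Pick a \emph{seed} of $\lceil\log_2(m+1)\rceil$ independent uniform elements of $\mathbb Z_N$, and take as indices their sums over $m$ fixed, distinct, nonempty subsets. Two distinct nonzero $0/1$ vectors have a $2\times2$ minor equal to $\pm1$, so the indices are uniform and pairwise independent. The average gradient over the batch is therefore unbiased, with variance at most $G^2/m$.

By publishing a seed, the master lets every worker compute the same dense reference gradient $R$. A worker that also computes a private batch gradient $R'$ then holds $A=R'-R$. The true gradient cancels in this difference. Moreover, $A$ and $-A$ have the same law, so any odd function of $A$ has mean zero. This lets us discard the small singular values of $A$ without creating bias.

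\textbf{Rank-one compression.}
Frequent Directions \cite{liberty} deterministically computes, in $O(\tau D_1D_2)$ operations, a matrix $C$ with $2\tau$ rows such that $\|A^TA-C^TC\|_2\le\|A\|_F^2/\tau$. We run it on whichever of $\pm A$ has a positive first nonzero entry. Let $\Pi$ project onto the row space of $C$, and put $\hat A=A\Pi$. If $A=0$ or $\min(D_1,D_2)\le2\tau$, put $\hat A=A$. Since $C(I-\Pi)=0$,
\begin{equation}\label{eq:fd}
\|A-\hat A\|_2^2\le\|A\|_F^2/\tau,\qquad \|\hat A\|_F\le\|A\|_F,\qquad \widehat{-A}=-\hat A .
\end{equation}
The SVD $\hat A=\sum_i s_iu_iv_i^T$ has at most $2\tau$ nonzero terms and costs another $O(\tau D_1D_2)$ operations. Given a clipping level $\lambda>0$, draw $i$ with probability $s_i^2/\|\hat A\|_F^2$ and return
\[
\comp_\lambda(A)=\min\big\{\|\hat A\|_F^2/s_i,\ \lambda\big\}\,u_iv_i^T .
\]
If $\hat A=0$, return $0$.

\textbf{The recursion.}
The parameters are batch sizes $m_t$ and a nondecreasing sequence $\beta_0,\beta_1,\dots$ of positive numbers. Set
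\[
\eta_t=\frac2{t+1},\qquad \lambda_t=\frac{\tau\beta_t}{12t},\qquad \delta_t=\frac{L\theta}{\Gamma\tau t},\qquad X_0=U_0=S_0=0 .
\]
Round $t\ge1$ computes
\begin{align}
Z_t&=(1-\eta_t)X_{t-1}+\eta_tU_{t-1},\label{eq:Z}\\
\gtil_t&=R_t+\frac1\tau\sum_{j=1}^\tau Q_{t,j},\qquad S_t=S_{t-1}+t\,\gtil_t,\label{eq:S}\\
U_t&=\frac\theta\tau\sum_{j=1}^\tau U_{t,j},\qquad X_t=(1-\eta_t)X_{t-1}+\eta_tU_t.\label{eq:X}
\end{align}
Here $R_t,R_{t,1},\dots,R_{t,\tau}$ are gradients at $Z_t$ on independent batches of size $m_t$. The \emph{corrections} are $Q_{t,j}=\comp_{\lambda_t}(R_{t,j}-R_t)$, and the $U_{t,j}$ are independent $\delta_t$-accurate atoms of $-S_t/\beta_t$.

\textbf{Asynchronous execution.}
Each round consists of a correction phase followed by an atom phase. A phase closes after $\tau$ answers, which may come from any workers, or all from one. The master therefore never waits for a particular machine. Algorithm \ref{alg:main} gives the protocol.

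\begin{algorithm}[t]
\caption{Asynchronous Stochastic Frank-Wolfe with a Reference Batch (SFW-ref)}\label{alg:main}
\begin{algorithmic}[1]
\STATE // Master
\STATE Set $k=0$. Log the seed for $R_1$, open the correction phase of round 1, and inform all workers.
\FOR{each arriving message (two vectors, $k_w$, phase label) from a worker $w$}
 \IF{$k-k_w\le\tau$}
  \STATE Set $k\leftarrow k+1$. If the label is that of the open phase, log the two vectors.
  \STATE If the open phase now has $\tau$ answers, open the next one. If this starts a round, log a new seed.
 \ENDIF
 \STATE Send $w$ the value $k$ and the log entries it has not seen.
\ENDFOR
\STATE Output $X_T$, formed from the log by \eqref{eq:X}, where $T$ is the number of completed rounds.
\STATE // Each worker
\LOOP
 \STATE Receive $k_w$ and the new log entries. Replay \eqref{eq:Z}--\eqref{eq:X}, computing each new $R_t$ from its seed.
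 \IF{the open phase is the correction phase of round $t$}
  \STATE Compute a gradient $R'$ at $Z_t$ on a fresh batch of size $m_t$, and draw $\comp_{\lambda_t}(R'-R_t)$.
 \ELSE
  \STATE Draw a $\delta_t$-accurate atom of $-S_t/\beta_t$, where $t$ is the open round.
 \ENDIF
 \STATE Send the result as two vectors, together with $k_w$ and the phase label.
\ENDLOOP
\end{algorithmic}
\end{algorithm}

\textbf{Communication Cost of SFW-ref.}
Each upload is one pair of vectors. Each iteration adds at most one pair to the log, and each log entry crosses each channel at most once. The amortized cost is thus $O(D_1+D_2)$ numbers per channel and iteration, as in \cite{zhuo}, plus one seed per round. No dense matrix is sent, even at initialization.

\section{Theoretical Analysis}

Let $h_k=F(X_T)-F^*$ be the error of the output of SFW-ref when the counter equals $k$. Assumption \ref{as:order} holds throughout. All proofs are in the appendix.

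\begin{theorem}\label{thm:main}
\textbf{(Staleness affects only the second-order term.)}
Let $\beta_t=54L\theta$ and $m_t=\max\{1,\lceil4G^2t^2/(LD)^2\rceil\}$. For every $k\ge4\tau$,
\[
\E[h_k]\le\frac{28LD^2}{k}+\frac{864\,\ell\,\tau^2LD^2}{k^2}.
\]
\end{theorem}

Round $t$ ends no earlier than iteration $2\tau t$, and up to rounding $m_t$ is the batch size that \eqref{eq:old} prescribes at iteration $2\tau t-1$. So the gain does not come from larger batches. The ratio of the new bound to \eqref{eq:old} is $O(1/\tau+\ell\tau/k)$. We claim no gain during the first $O(\ell\tau)$ iterations. The next statement shows that the leading term is optimal and that a sharper analysis of SFW-asyn could not give it. Both parts use the standard rank argument \cite{jaggi}.

\begin{proposition}\label{prop:lower}
(i) For every $k\ge1$ there is an instance of \eqref{eq:problem} with $G=0$ on which every matrix of rank at most $k$ has error at least $LD^2/(32k)$.

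(ii) For every $k\ge\tau+1$ there are an instance with $G=0$ and an arrival order with staleness at most $\tau$ on which SFW-asyn has error at least $(\tau+1)LD^2/(128k)$ after $k$ iterations. This holds for every rank-one start and all step sizes, with suitable tie-breaking in the 1-SVD.
\end{proposition}

\subsection{Constant Batch Size}

With a fixed batch size, the bound in \cite[Theorem 4]{zhuo} levels off at order $GD/\sqrt m$. SFW-ref converges to the optimum even with $m=1$.

\begin{theorem}\label{thm:const}
\textbf{(Convergence with any constant batch size.)}
Let $m_t=m\ge1$ and $\beta_t=54L\theta+6Gt^{3/2}/\sqrt{\tau m\ell}$. For every $k\ge4\tau$,
\[
\E[h_k]\le\frac{26LD^2}{k}+\frac{864\,\ell\,\tau^2LD^2}{k^2}+30\,GD\sqrt{\frac{\ell}{mk}} .
\]
\end{theorem}

\begin{corollary}\label{cor:cost}
\textbf{(Total cost of accuracy $\epsilon$.)}
Let $0<\epsilon\le LD^2$ and $W=O(\tau)$. With a suitable constant batch size, $\E[h_k]\le\epsilon$ for some
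\[
k=O\Big(\frac{LD^2}{\epsilon}+\tau\sqrt{\frac{\ell LD^2}{\epsilon}}\Big).
\]
Together the workers use $O(k+\ell G^2D^2/\epsilon^2)$ stochastic gradients and $O\big(k\log\frac{nk\Gamma}{L\theta}\big)$ 1-SVDs. These counts include all repeated evaluations of the reference batches, and all dropped, unused and unfinished jobs.
\end{corollary}

\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|c|c|}
\hline
&\textbf{Iterations}&\textbf{Stochastic gradients}&\textbf{1-SVDs}&\textbf{Message size}\\\hline
SFW-asyn \cite{zhuo}&$\tau/\epsilon$&$\tau/\epsilon^3$&$\tau/\epsilon$&$D_1+D_2$\\\hline
Sliding, one machine \cite{lanzhou}&--&$1/\epsilon^2$&$1/\epsilon$&--\\\hline
Async.\ mini-batching \cite{attia,tyurin}&$\tau/\sqrt\epsilon$&$1/\epsilon^2+\tau/\sqrt\epsilon$&(projections)&$D_1D_2$\\\hline
SFW-ref&$1/\epsilon+\tau/\sqrt\epsilon$&$1/\epsilon^2+\tau/\sqrt\epsilon$&$1/\epsilon+\tau/\sqrt\epsilon$&$D_1+D_2$\\\hline
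\end{tabular}
\caption{Totals over all workers with tuned batch sizes, for $L=D=G=1$ and $W=O(\tau)$. Constants and logarithms are omitted.}
\end{table}

Take $W=\tau\le\sqrt{LD^2/(\ell\epsilon)}$ equally fast workers. The totals in Corollary \ref{cor:cost} then do not grow with $W$, so each worker's gradient and 1-SVD counts fall as $1/W$. The remaining arithmetic, for compression and for replaying the log, is $O(kD_1D_2)$ per worker. Workers in SFW-asyn pay the same per-iteration cost to rebuild their iterates.

\section{Conclusion}

A shared reference batch lets asynchronous workers pool their samples through rank-one messages. Combined with random atoms, it removes the staleness from the leading term of the convergence rate and lowers the gradient complexity from $O(\tau/\epsilon^3)$ to $\tilde O(1/\epsilon^2+\tau/\sqrt\epsilon)$. Our results are theoretical, and the constants are not optimized. We leave open whether the factor $\ell$ can be removed and whether one 1-SVD per message is enough.

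\appendix

\section{Potential Analysis of SFW-ref}

We first reduce the asynchronous protocol to the recursion \eqref{eq:Z}--\eqref{eq:X}. Condition on the arrival order. It determines every counter value and every phase label, and hence which jobs enter the log. By Assumption \ref{as:order}, the seeds and the private draws of these jobs remain independent with their original laws. The logged quantities therefore follow the recursion exactly, and the number $T$ of rounds completed at iteration $k$ is deterministic.

\begin{lemma}\label{lem:count}
At iteration $k$ we have $\lfloor k/(4\tau)\rfloor\le T\le k/(2\tau)$.
\end{lemma}
\begin{proof}
Suppose a phase opens when the counter reaches $k_0$. Any job from an earlier phase has $k_w\le k_0-1$. Its message is counted only if it arrives while the counter is at most $k_0+\tau-1$. So the phase contains at most $\tau$ counted messages with old labels, in addition to its own $\tau$ answers. A round thus takes between $2\tau$ and $4\tau$ iterations.
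\end{proof}

\subsection{The potential}

For symmetric $M\in\R^{n\times n}$ and $s$ uniform on the unit sphere, let
\[
p(M)=\E\log(s^Te^Ms),\qquad V_p(M,E)=p(M+E)-p(M)-\ip{\nabla p(M)}E .
\]
We use the following results of Carmon et al.\ \cite[Lemma 1, Proposition 1 and its proof]{carmon}. The function $p$ is convex, and
\[
\nabla p(M)=\E\,\frac{e^{M/2}ss^Te^{M/2}}{s^Te^Ms},
\]
which is positive semidefinite with trace one. For all symmetric $M$ and $E$,
\begin{gather}
p(M)\ge\lambda_{\max}(M)-\ell,\qquad V_p(M,E)\le\tfrac32\|E\|_2^2,\label{eq:c1}\\
V_p(M,E)\le3\|E\|_2\ip E{\nabla p(M)}\quad\text{if }E\succeq0\text{ and }\|E\|_2\le\tfrac16 .\label{eq:c2}
\end{gather}
Also, $p$ is infinitely differentiable, since the integrand is smooth and the sphere is compact.

Define $\phi(Y)=p(\Hc(Y))$ and $V(Y,E)=\phi(Y+E)-\phi(Y)-\ip{\nabla\phi(Y)}E$. Then $\phi$ is convex and $\nabla\phi(Y)=\E\,\atom(Y)$. In particular $\|\nabla\phi\|_*\le1$, $\phi(0)=0$ and $\nabla\phi(0)=0$.

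\begin{lemma}\label{lem:phi}
For all $Y,E\in\R^{D_1\times D_2}$ the following hold.
\begin{enumerate}
\item[(a)] $\phi(Y)\ge\|Y\|_2-\ell$.
\item[(b)] $\frac16\|\nabla\phi(Y+E)-\nabla\phi(Y)\|_*^2\le V(Y,E)\le\frac32\|E\|_2^2$.
\item[(c)] Let $Q$ be a random matrix of rank at most one with $\|Q\|_2\le\frac1{12}$, $\E QQ^T\preceq\nu I$ and $\E Q^TQ\preceq\nu I$. Then $\E\,\phi(Y+Q-\E Q)\le\phi(Y)+6\nu$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) and the upper bound in (b) follow from \eqref{eq:c1}, because $\lambda_{\max}(\Hc(Y))=\|\Hc(Y)\|_2=\|Y\|_2$. Put $\Delta=\nabla\phi(Y+E)-\nabla\phi(Y)$. For every $E'$,
\[
0\le V(Y,E+E')\le V(Y,E)+\ip\Delta{E'}+\tfrac32\|E'\|_2^2 .
\]
Minimizing over $E'$ gives the lower bound in (b).

For (c), we first extend \eqref{eq:c2} to negative shifts. Let $K\succeq0$ and $g(r)=p(M+rK)$. Applying \eqref{eq:c2} at $M+rK$ with shift $hK$ and letting $h\downarrow0$ gives $g''(r)\le6\|K\|_2\,g'(r)$. For $r\le0$, convexity gives $g'(r)\le g'(0)$. Hence
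\begin{equation}\label{eq:neg}
V_p(M,-K)=\int_{-1}^0(1+r)g''(r)\,dr\le3\|K\|_2\ip K{\nabla p(M)} .
\end{equation}
Write $Q=q\,uv^T$ with unit vectors $u,v$ and $0\le q\le\frac1{12}$. With $x=(u;v)/\sqrt2$ and $y=(u;-v)/\sqrt2$, we have $\Hc(Q)=\frac12(2qxx^T)+\frac12(-2qyy^T)$. Convexity of $V_p(M,\cdot)$, \eqref{eq:c2} and \eqref{eq:neg} give
\[
V_p(M,\Hc(Q))\le6q^2\ip{xx^T+yy^T}{\nabla p(M)}=6\ip{\operatorname{diag}(QQ^T,Q^TQ)}{\nabla p(M)} .
\]
For fixed $M$, the right side has expectation at most $6\nu$. With $Y'=Y-\E Q$, we conclude that
\[
\E\,\phi(Y'+Q)\le\phi(Y')+\ip{\nabla\phi(Y')}{\E Q}+6\nu\le\phi(Y)+6\nu,
\]
where the last step is convexity of $\phi$.
\end{proof}

\subsection{The gradient estimator}

\begin{lemma}\label{lem:est}
Fix $Z\in\Omega$ and $\gamma>0$, and put $\sigma^2=G^2/m$ and $\lambda=\tau/(12\gamma)$. Let $R,R_1,\dots,R_\tau$ be gradients at $Z$ on independent batches of size $m$. Let $Q_j=\comp_\lambda(R_j-R)$, using independent draws. Then
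\[
R+\frac1\tau\sum_{j}Q_j=\nabla F(Z)+B+\Xi
\]
for random matrices $B$ and $\Xi$ such that, for every fixed $Y$,
\[
\E\,\Xi=0,\qquad \E\|B\|_2\le\frac{6\gamma\sigma^2}\tau,\qquad
\E\,\phi(Y-\gamma\Xi)\le\phi(Y)+\frac{21\gamma^2\sigma^2}\tau .
\]
\end{lemma}
\begin{proof}
Let $A_j=R_j-R$, so that $\E\|A_j\|_F^2\le2\sigma^2$. Write $\E'$ for expectation given all the batches, and put $\bar Q_j=\E'Q_j$. The stated identity holds with $\Xi=\Xi_1+\Xi_2$, where
\begin{gather*}
B=\frac1\tau\sum_j(\bar Q_j-\hat A_j),\qquad \Xi_2=\frac1\tau\sum_j(Q_j-\bar Q_j),\\
\Xi_1=\frac1\tau\sum_j\big(R_j-\nabla F(Z)\big)-\frac1\tau\sum_j(A_j-\hat A_j).
\end{gather*}

\emph{Clipping.} Let $\hat A_j=\sum_is_iu_iv_i^T$ and $a=\|\hat A_j\|_F^2$. Terms with $a=0$ contribute nothing to $B$ or $\Xi_2$. Otherwise,
\[
\hat A_j-\bar Q_j=\sum_i\max\{s_i-\lambda s_i^2/a,\,0\}\,u_iv_i^T .
\]
Since $r-\lambda r^2/a\le a/(4\lambda)$ for every real $r$, this matrix has spectral norm at most $\|A_j\|_F^2/(4\lambda)$. Hence $\E\|B\|_2\le\sigma^2/(2\lambda)=6\gamma\sigma^2/\tau$.

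\emph{Sampling.} We have
\[
\E'Q_jQ_j^T\preceq\sum_i\frac{s_i^2}a\cdot\frac{a^2}{s_i^2}\,u_iu_i^T\preceq\|A_j\|_F^2I,
\]
and the same bound holds for $\E'Q_j^TQ_j$. Given the batches, the matrices $-\gamma Q_j/\tau$ are independent and have spectral norm at most $\gamma\lambda/\tau=1/12$, while $\Xi_1$ is fixed. Applying Lemma \ref{lem:phi}(c) to them one at a time gives
\begin{equation}\label{eq:samp}
\E'\phi(Y-\gamma\Xi_1-\gamma\Xi_2)\le\phi(Y-\gamma\Xi_1)+\frac{6\gamma^2}{\tau^2}\sum_j\|A_j\|_F^2 .
\end{equation}
The last term has expectation at most $12\gamma^2\sigma^2/\tau$. Also $\E\,\Xi_2=0$.

\emph{Truncation.} Each $A_j$ has a symmetric law, and $A\mapsto A-\hat A$ is odd by \eqref{eq:fd}. Hence $\E(A_j-\hat A_j)=0$ and $\E\,\Xi_1=0$. The $A_j$ are dependent through $R$, so we bound their contribution using Minkowski's inequality and \eqref{eq:fd}:
\[
\big(\E\|\Xi_1\|_2^2\big)^{1/2}\le\frac\sigma{\sqrt\tau}+\frac1\tau\sum_j\Big(\frac{\E\|A_j\|_F^2}\tau\Big)^{1/2}\le(1+\sqrt2)\frac\sigma{\sqrt\tau}.
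\]
Since $(1+\sqrt2)^2\le6$, Lemma \ref{lem:phi}(b) gives $\E\,\phi(Y-\gamma\Xi_1)\le\phi(Y)+9\gamma^2\sigma^2/\tau$. Together with \eqref{eq:samp}, this proves the last claim.
\end{proof}

\subsection{Convergence of SFW-ref}

Write $\nabla_t=\nabla F(Z_t)$, $P_t=\nabla\phi(-S_t/\beta_t)$ and $\nu_t=t^2G^2/(\tau m_t\beta_t)$. Note that $P_0=0$.

\begin{lemma}\label{lem:regret}
For every $T\ge1$,
\[
\sum_{t=1}^Tt\,\E\ip{\nabla_t}{\theta P_t-X^*}\le\theta\beta_T\ell+54\theta\sum_{t=1}^T\nu_t-\frac{\theta\beta_0}{18}\sum_{t=1}^T\E\|P_t-P_{t-1}\|_*^2 .
\]
\end{lemma}
\begin{proof}
Apply Lemma \ref{lem:est} with $\gamma=t/\beta_t$, conditionally on rounds $1,\dots,t-1$, to write $\gtil_t=\nabla_t+B_t+\Xi_t$. We move from $-S_{t-1}/\beta_{t-1}$ to $-S_t/\beta_t$ in three steps:
\[
Y^0=-\frac{S_{t-1}}{\beta_{t-1}},\qquad Y^1=-\frac{S_{t-1}}{\beta_t},\qquad Y^2=Y^1-\gamma\Xi_t,\qquad Y^3=Y^2-\gamma(\nabla_t+B_t).
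\]
Let $d_i=\|\nabla\phi(Y^i)-\nabla\phi(Y^{i-1})\|_*$.

For the first step, Lemma \ref{lem:phi}(b) and convexity give
\[
\phi(Y^0)\ge\phi(Y^1)+\ip{\nabla\phi(Y^1)}{Y^0-Y^1}+\tfrac16d_1^2,\qquad
0=\phi(0)\ge\phi(Y^1)-\ip{\nabla\phi(Y^1)}{Y^1}.
\]
Add these with weights $\beta_{t-1}$ and $\beta_t-\beta_{t-1}$. The inner products cancel because $\beta_{t-1}Y^0=\beta_tY^1$, so
\begin{equation}\label{eq:s1}
\beta_t\phi(Y^1)\le\beta_{t-1}\phi(Y^0)-\tfrac16\beta_{t-1}d_1^2 .
\end{equation}

For the second step, let $J=\E[\phi(Y^2)-\phi(Y^1)]$. Since $\Xi_t$ has conditional mean zero, $J=\E\,V(Y^1,-\gamma\Xi_t)\ge\frac16\E d_2^2$. By Lemma \ref{lem:est}, $\beta_tJ\le21\nu_t$. Writing $J=2J-J$ gives
\begin{equation}\label{eq:s2}
\beta_t\E\,\phi(Y^2)\le\beta_t\E\,\phi(Y^1)+42\nu_t-\tfrac16\beta_t\E d_2^2 .
\end{equation}

For the third step, Lemma \ref{lem:phi}(b) at $Y^3=-S_t/\beta_t$ gives
\begin{equation}\label{eq:s3}
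\beta_t\phi(Y^3)\le\beta_t\phi(Y^2)-t\ip{\nabla_t+B_t}{P_t}-\tfrac16\beta_td_3^2 .
\end{equation}

Add \eqref{eq:s1}--\eqref{eq:s3} in expectation and sum over $t$. Using $\beta_t\ge\beta_0$ and $d_1^2+d_2^2+d_3^2\ge\frac13\|P_t-P_{t-1}\|_*^2$, we obtain
\[
\beta_T\E\,\phi(-S_T/\beta_T)+\sum_tt\,\E\ip{\nabla_t+B_t}{P_t}\le42\sum_t\nu_t-\frac{\beta_0}{18}\sum_t\E\|P_t-P_{t-1}\|_*^2 .
\]
By Lemma \ref{lem:phi}(a), $\|X^*\|_*\le\theta$ and $\E\,\Xi_t=0$,
\[
\theta\beta_T\E\,\phi(-S_T/\beta_T)\ge-\E\ip{S_T}{X^*}-\theta\beta_T\ell=-\sum_tt\,\E\ip{\nabla_t+B_t}{X^*}-\theta\beta_T\ell .
\]
Multiply the first of these two displays by $\theta$ and insert the second. The claim follows because $t\,|\E\ip{B_t}{\theta P_t-X^*}|\le2\theta t\,\E\|B_t\|_2\le12\theta\nu_t$.
\end{proof}

\begin{lemma}\label{lem:master}
If $\beta_0\ge54L\theta$, then for every $T\ge1$,
\[
\frac{T(T+1)}2\,\E[F(X_T)-F^*]\le\frac{13L\theta^2T}\tau+\theta\beta_T\ell+54\theta\sum_{t=1}^T\nu_t .
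\]
\end{lemma}
\begin{proof}
The points $U_t,X_t,Z_t$ all lie in $\Omega$, and $X_t-Z_t=\eta_t(U_t-U_{t-1})$. By smoothness, and then by convexity at $Z_t$,
\begin{align*}
F(X_t)&\le F(Z_t)+\ip{\nabla_t}{X_t-Z_t}+\tfrac L2\eta_t^2\|U_t-U_{t-1}\|_F^2\\
&\le(1-\eta_t)F(X_{t-1})+\eta_tF^*+\eta_t\ip{\nabla_t}{U_t-X^*}+\tfrac L2\eta_t^2\|U_t-U_{t-1}\|_F^2 .
\end{align*}
Subtract $F^*$, multiply by $t(t+1)/2$ and sum. Since $t(t+1)\eta_t^2/4\le1$,
\begin{equation}\label{eq:primal}
\frac{T(T+1)}2\big(F(X_T)-F^*\big)\le\sum_tt\ip{\nabla_t}{U_t-X^*}+L\sum_t\|U_t-U_{t-1}\|_F^2 .
\end{equation}

Put $\zeta_t=U_t-\theta P_t$, so $\zeta_0=0$. Condition on all draws of the recursion made before the atoms of round $t$. This fixes $\nabla_t$ and $P_t$. The $\tau$ atoms are then independent and have Frobenius norm at most one. So $\zeta_t$ has conditional mean of nuclear norm at most $\theta\delta_t$, and conditional variance at most $\theta^2/\tau$. As $\delta_t\le1/\tau$,
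\[
t\,\E\ip{\nabla_t}{\zeta_t}\le t\Gamma\theta\delta_t=\frac{L\theta^2}\tau,\qquad \E\|\zeta_t\|_F^2\le\frac{2\theta^2}\tau .
\]
From $U_t-U_{t-1}=\theta(P_t-P_{t-1})+\zeta_t-\zeta_{t-1}$ we also get
\[
L\,\E\|U_t-U_{t-1}\|_F^2\le3L\theta^2\,\E\|P_t-P_{t-1}\|_*^2+\frac{12L\theta^2}\tau .
\]
Insert these bounds and Lemma \ref{lem:regret} into \eqref{eq:primal}. The terms $\E\|P_t-P_{t-1}\|_*^2$ have total coefficient $3L\theta^2-\theta\beta_0/18\le0$ and can be dropped.
\end{proof}

For $k\ge4\tau$, Lemma \ref{lem:count} gives $T\ge1$ and
\begin{equation}\label{eq:T}
T+1\ge\frac k{4\tau},\qquad T(T+1)\ge\frac{(T+1)^2}2\ge\frac{k^2}{32\tau^2}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The choice of $m_t$ and $\beta_t$ gives $54\theta\nu_t\le L\theta^2/\tau$. By Lemma \ref{lem:master} and \eqref{eq:T},
\[
\E[h_k]\le\frac{28L\theta^2}{\tau(T+1)}+\frac{108\,\ell L\theta^2}{T(T+1)}\le\frac{112L\theta^2}k+\frac{3456\,\ell\tau^2L\theta^2}{k^2}.
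\]
Substituting $\theta=D/2$ proves the theorem.
\end{proof}

\subsection{Convergence with constant batch size}

\begin{proof}[Proof of Theorem \ref{thm:const}]
Put $b=\theta G\sqrt{\ell/(\tau m)}$. Then $\theta\beta_T\ell=54\ell L\theta^2+6bT^{3/2}$. Since $\beta_t\ge6Gt^{3/2}/\sqrt{\tau m\ell}$, we have $54\theta\nu_t\le9b\sqrt t$, and these terms sum to at most $9bT^{3/2}$. Lemma \ref{lem:master} gives
\[
\E[h_k]\le\frac{26L\theta^2}{\tau(T+1)}+\frac{108\,\ell L\theta^2}{T(T+1)}+\frac{30b}{\sqrt{T+1}} .
\]
Now apply \eqref{eq:T} and $\theta=D/2$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:cost}]
Take
\[
k=\Big\lceil\frac{78LD^2}\epsilon+51\tau\sqrt{\frac{\ell LD^2}\epsilon}\Big\rceil,\qquad
m=\max\Big\{1,\Big\lceil\frac{8100\,\ell G^2D^2}{k\epsilon^2}\Big\rceil\Big\}.
\]
Then $k\ge4\tau$, and each term in Theorem \ref{thm:const} is at most $\epsilon/3$.

A dropped job spans more than $\tau$ iterations, so each worker has at most $k/\tau$ of them. At most $k+Wk/\tau+W$ jobs are therefore started. In addition, each worker evaluates at most $T+1\le k/(2\tau)+1$ reference batches. Since $k\ge4\tau$, jobs and reference evaluations together number at most $(1+2W/\tau)k=O(k)$. Each uses at most $m$ stochastic gradients, and $mk=O(k+\ell G^2D^2/\epsilon^2)$. Each job draws at most one atom, in a round with $\tau t\le k$, so $\delta_t\ge L\theta/(\Gamma k)$. Lemma \ref{lem:svd} below gives the number of 1-SVDs.
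\end{proof}

\section{Computing Atoms by Linear Optimization}

\begin{lemma}\label{lem:svd}
For any $Y$ and $\delta\in(0,1]$, a $\delta$-accurate atom of $Y$ can be drawn in exact arithmetic using $O(\log(n/\delta))$ 1-SVDs of matrices of size at most $(D_1+1)\times(D_2+1)$.
\end{lemma}
\begin{proof}
One 1-SVD gives $\rho=\|Y\|_2$. The matrix $M=(\rho I-\Hc(Y))/2$ is positive semidefinite and has a unit null vector $w_0$. The vector $w=e^{-M}s$ is a positive multiple of $e^{\Hc(Y)/2}s$. Put $r=\delta/(4\sqrt n)$ and $\delta'=\delta r/12$.

It suffices to compute $\tilde w$ with $\|\tilde w-w\|\le\delta'$ and to form the atom from $\tilde w$, returning $0$ if $\tilde w=0$. Indeed, $\|w\|\ge|w_0^Ts|$, and a uniform unit vector satisfies $\Pr(|w_0^Ts|\le r)\le r\sqrt n$. Outside this event the normalized vectors differ by at most $2\delta'/r$. For unit vectors $(u;v)$ and $(u';v')$,
\[
\|2uv^T-2u'v'^T\|_*\le2\|u-u'\|+2\|v-v'\|\le3\|(u;v)-(u';v')\|.
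\]
The expected nuclear-norm error is thus at most $6\delta'/r+2r\sqrt n=\delta$.

We use the theorem of Saff, Sch\"onhage and Varga \cite{ssv} (see also \cite[Section 4.2]{sv}). It provides absolute constants $c_1,c_2>0$ and, for every $d\ge1$, a polynomial $q_d$ of degree at most $d$ with
\[
\sup_{x\ge0}\big|e^{-x}-q_d\big((1+x/d)^{-1}\big)\big|\le c_1e^{-c_2d}.
\]
Choose $d=O(\log(n/\delta))$ so that this error is at most $\delta'/2$. By Horner's rule, it remains to multiply $d$ vectors by the matrix
\[
(I+M/d)^{-1}=2d\,(\mu I-\Hc(Y))^{-1},\qquad \mu=\rho+2d,
\]
whose spectral norm is at most one.

For a unit vector $z\in\R^{D_1}$ and $\kappa>0$, compute the 1-SVD of
\[
\begin{pmatrix}Y&\kappa z\\0&\mu\end{pmatrix}.
\]
Its top singular value $\mu'$ lies in $[\mu,\mu+\kappa]$. Its left and right singular vectors $(x;a)$ and $(y;b)$ satisfy $Yy+\kappa bz=\mu'x$ and $Y^Tx=\mu'y$, that is,
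\[
(\mu'I-\Hc(Y))\,(x;y)=\kappa b\,(z;0).
\]
The matrix on the left is invertible. Hence $b\ne0$, since otherwise $(y;b)=0$. By the resolvent identity, $(x;y)/(\kappa b)$ is within $\kappa/(2d)^2$ of $(\mu I-\Hc(Y))^{-1}(z;0)$. The transposed construction handles vectors of the form $(0;z)$. By linearity, two 1-SVDs multiply any vector by $(I+M/d)^{-1}$, with error at most $\kappa$ times the length of that vector. Choosing $\kappa$ small enough, depending only on $q_d$ and $\delta'$, keeps the accumulated error in Horner's rule below $\delta'/2$. In all we use $2d+1$ 1-SVDs.
\end{proof}

\section{Lower Bounds}

\begin{proof}[Proof of Proposition \ref{prop:lower}]
For an integer $r\ge1$, let $D_1=D_2=2r$ and $f_i(X)=F(X)=\frac L2\|X-\frac\theta{2r}I\|_F^2$. Then $G=0$ and $F^*=0$. By the Eckart--Young theorem, every $X$ of rank at most $r$ satisfies
\begin{equation}\label{eq:rank}
F(X)\ge\frac L2\cdot r\cdot\frac{\theta^2}{4r^2}=\frac{LD^2}{32r}.
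\end{equation}
Taking $r=k$ proves (i).

For (ii), take $r=2+\lceil k/(\tau+1)\rceil\le4k/(\tau+1)$, and let $\tau+1$ workers report in cyclic order. In this paragraph $X_i$ denotes the $i$th iterate of SFW-asyn. It is a combination of $X_{i-1}$ and the outer product of a leading singular pair of $-\nabla F(X_{\max\{0,i-\tau-1\}})$, so every update has staleness at most $\tau$.

Both $F$ and $\Omega$ are invariant under orthogonal conjugation, so we may assume that the rank-one matrix $X_0$ is supported on the leading $2\times2$ block. If $X$ is supported on the leading $j\times j$ block, then $\nabla F(X)$ is block diagonal and its second block is a multiple of the identity. It therefore has a leading singular pair supported on the first $j+1$ coordinates. Break ties in favor of such a pair. By induction, $X_i$ is supported on the leading block of size $2+\lceil i/(\tau+1)\rceil$. Thus $X_k$ has rank at most $r$, and \eqref{eq:rank} gives the claim.
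\end{proof}

\end{document}
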